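# Convergence of Online Methods for Network Endpoint Localization: A Counterexample and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive EM estimators of Justice and Hero for network endpoint localization are examined. The main theorem of their report asserts that the routing and tracking estimates converge, with no condition on the observations. This assertion is false, so it cannot be proven at full strength. On a network with two sensors, independent observations drawn from the routing model give estimates that fail to converge with probability one.

A corrected theorem is proven for fixed forgetting factors in $[0,1)$, positive prior weights, exact E and M steps, loopless paths that activate at least one sensor, and at most one observation per clock tick. The estimates converge if and only if the E-step increments converge. This forces the kind of observation, the activated sensor set, and any probed endpoints to be eventually constant. When these data determine the ordering and endpoint distributions, as in the uniform case, the latter condition is also sufficient. The asymptotic fixed point property claimed in the report is shown to hold whenever the limits exist.

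**Index Terms**

Network measurement, recursive EM algorithm, forgetting factor, convergence analysis, Łojasiewicz inequality

## I. Introduction

A message crossing a monitored network reveals which sensors it passed, but it may conceal its source, its destination, and the order of the sensors. Justice and Hero [1] infer the endpoints of such messages online, using an extension of the Markov routing model of [2]. They maintain routing estimates $\hat\theta(k)$ and tracking estimates $\hat\beta(k)$ by a recursive EM algorithm in the tradition of [3]. Old observations are discounted by constant factors so that the estimates can follow a changing network.

Theorem 1 of [1] states that both sequences converge. Theorem 2 of [1] states that their limits are asymptotically fixed points of exact EM. **The first statement is false.** Its proof relies on a discounted sum of nonnegative terms being nondecreasing, which it need not be. We therefore cannot give a simpler proof of that theorem as stated. We give a counterexample and then determine when the conclusion does hold.

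The results hold under the assumptions of Sections II and III. Convergence of the estimates is equivalent to convergence of the E-step increments. It is possible only if the system eventually stays idle, repeats one probe with one sensor set, or sees one suspect sensor set at every tick. Conversely, the estimates converge if the whole observation, including its distributions, is eventually constant.

The valid part of the analysis in [1] also becomes shorter. One Lipschitz estimate for the M step replaces the lemma on uniformly convergent concave functions, the two uniform convergence calculations, and the lemma identifying the limiting statistics. An explicit inverse of the M step gives the reverse implication. No lemma of [1] is used.

Several ingredients are known. Recursions with a constant step size are expected to fluctuate under random input [4]. The convergence theorem for online EM of Cappé and Moulines [5] accordingly assumes decreasing step sizes. Our Lipschitz estimate is the usual sensitivity argument for a strongly concave problem. For repeated observations we use the fact that an online EM step improves the fit to the current data, which Amid and Warmuth [6] observed by writing the past as an inertia term. We combine this with the gradient inequality of Łojasiewicz [7], in the manner of [8] and of its applications to majorization algorithms [9], [10]. That inequality is the only nonelementary result we cite, and it is needed only in Section V. We know of no earlier correction to [1].

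The paper is organized as follows. Sections II and III recall the model and the estimators. Section IV contains the counterexample, the convergence criterion, and the fixed point theorem. Section V treats repeated observations, and Section VI concludes.

## II. Hierarchical Bayesian Model

### A. Parameters and Observations

Let $\Sigma$, $\Gamma$, and $\Delta$ be disjoint finite sets of sources, sensors, and destinations. The tracking parameter $\beta$ has rows indexed by $\Sigma\cup\Gamma$ and columns indexed by $\Gamma\cup\Delta$. The routing parameter $\theta$ consists of one matrix $\theta^d$ for each $d\in\Delta$, with the same rows and with columns $\Gamma\cup\{d\}$. Every row is a probability vector with positive entries. Norms and inner products are Euclidean over all entries, and logarithms of arrays are taken entrywise.

Each clock tick $k$ is of one of three kinds:

- It is *idle*.
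- It carries a *probe*, with known endpoints $(s_k,d_k)$, a nonempty activated set $y_k\subseteq\Gamma$, and a distribution $P_k(\rho)$ on the orderings of $y_k$.
- It carries a *suspect*, with a nonempty activated set $y_k$, an ordering distribution $P_k(\rho)$, and an endpoint prior $P_k(s,d)$.

The *type* of a tick is its kind, together with $(s_k,d_k,y_k)$ for a probe or $y_k$ for a suspect. There are finitely many types. No statistical assumption is made on the sequence of observations, so our theorems apply to every realization of a random sequence.

### B. Path Likelihoods

A path $z$ for tick $k$ starts at a source, visits each sensor of $y_k$ once, and ends at a destination. Its prior weight $\pi_k(z)$ is $P_k(\rho)$ for a probe, whose endpoints are fixed, and $P_k(\rho)P_k(s,d)$ for a suspect.

Let $n(z)$ be the indicator array of the hops of $z$. For a suspect it has the shape of $\beta$. For a probe it has the shape of $\theta$ and is supported on the matrix with index $d_k$. Two properties of paths will be used.

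- **(P1)** A path leaves its source and each of its sensors exactly once, and leaves no other element.
- **(P2)** Every row $i$ has a column $o=o(i)$ that no path uses. For a sensor take $o=i$. For a source take $o$ to be a destination, namely $d$ in the matrix $\theta^d$.

Define

$$u(\theta)=\log\theta,\qquad u(\beta)=\log(1+\beta_0\beta),\qquad \Lambda_k(\eta)=\log\sum_z\pi_k(z)e^{\langle n(z),\eta\rangle},\tag{1}$$

where $\beta_0>0$ is a precision parameter. The log-likelihoods in [1, Eqs. (9), (11)] are $\Lambda_k(u(\theta))$ for a probe and, up to a constant, $\Lambda_k(u(\beta))$ for a suspect.

The gradient and Hessian of $\Lambda_k$ at $\eta$ are the mean and covariance of $n(z)$ under the distribution proportional to $\pi_k(z)e^{\langle n(z),\eta\rangle}$. Hence $\Lambda_k$ is convex, its gradient has entries in $[0,1]$, and its Hessian has entries in $[-1,1]$.

## III. Parameter Estimation

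The E-step increments of [1, Eqs. (15), (23)] are

$$c(\theta;k)=\nabla\Lambda_k(u(\theta)),\qquad g(\beta;k)=\nabla\Lambda_k(u(\beta)),\tag{2}$$

except that $c=0$ at ticks without a probe and $g=0$ at ticks without a suspect. Given forgetting factors $a,b\in[0,1)$, the statistics start from zero and obey

$$\bar c(k)=a\,\bar c(k-1)+c(\hat\theta(k-1);k),\qquad \bar g(k)=b\,\bar g(k-1)+g(\hat\beta(k-1);k).\tag{3}$$

Let $w_{ij}=\gamma_0\hat\gamma_{ij}$ be the prior weights derived from the topology. As in [1, Sec. IV], they are assumed positive. For nonnegative arrays $x$, the M steps are

$$B(x)=\arg\max_\beta\ \langle x,u(\beta)\rangle+\langle w,\log\beta\rangle,\qquad T(x,\beta)^d_{ij}=\frac{x^d_{ij}+\beta_0\beta_{ij}}{\sum_{l\in\Gamma\cup\{d\}}(x^d_{il}+\beta_0\beta_{il})}.\tag{4}$$

The array $T(x,\beta)$ maximizes $\sum_{d,i,j}(x^d_{ij}+\beta_0\beta_{ij})\log\theta^d_{ij}$. For $k\ge0$ the estimates are

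$$\hat\beta(k)=B(\bar g(k)),\qquad \hat\theta(k)=T(\bar c(k),\hat\beta(k)).\tag{5}$$

These are the estimators of [1, Eqs. (16), (19), (22), (24)], to which the convergence claim refers. All sums and maximizations are exact; we do not treat the permutation clustering approximation.

## IV. Convergence Analysis

### A. A Counterexample

Take $\Sigma=\{s\}$, $\Gamma=\{1,2\}$, $\Delta=\{d\}$, and equal prior weights. At every tick a probe follows either $s\to1\to d$ or $s\to2\to d$. Let $X_k$ be $1$ in the first case and $0$ in the second.

**Proposition 1** *For every $a\in[0,1)$ and $\beta_0>0$, the estimate $\hat\theta^d_{s1}(k)$ converges only if $X_k$ is eventually constant. If the routes are chosen by independent fair coin tosses, it fails to converge with probability one.*

*Proof:* There are no suspects, so every entry of $\hat\beta(k)$ is $1/3$. Each observation determines its path. With $N_k=(1-a^k)/(1-a)$, we therefore have

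$$\bar c^d_{s1}(k)=a\,\bar c^d_{s1}(k-1)+X_k,\qquad \hat\theta^d_{s1}(k)=\frac{\bar c^d_{s1}(k)+\beta_0/3}{N_k+\beta_0}.$$

Since $N_k$ converges, convergence of $\hat\theta^d_{s1}(k)$ implies that of $\bar c^d_{s1}(k)$, and then that of $X_k$. A convergent sequence of zeros and ones is eventually constant. For fair coin tosses this event has probability zero. ■

For a numerical instance, alternate the two routes and take $a=0.9$ and $\beta_0=1$. The estimate then has two subsequential limits, approximately $0.509$ and $0.461$.

The error in [1] is in its Lemma 1, which asserts that the statistics are nondecreasing. In fact $\bar c(k)-\bar c(k-1)=c(\hat\theta(k-1);k)-(1-a)\bar c(k-1)$ can have either sign, and the same is true for $\bar g$.

### B. The Convergence Criterion

Let $X_g$ and $X_c$ be the boxes of arrays with entries in $[0,1/(1-b)]$ and $[0,1/(1-a)]$, respectively. They contain all of the $\bar g(k)$ and $\bar c(k)$.

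**Lemma 1** *The map $B$ is well defined and Lipschitz. There are compact convex sets $C_\beta$ and $C_\theta$ of positive parameters with $B(X_g)\subseteq C_\beta$ and $T(X_c\times C_\beta)\subseteq C_\theta$. The map $T$ is Lipschitz on $X_c\times C_\beta$. The maps $g(\cdot\,;k)$ and $c(\cdot\,;k)$ are Lipschitz on $C_\beta$ and $C_\theta$, uniformly in $k$.*

*Proof:* The objective defining $B$ is strictly concave and tends to $-\infty$ at the boundary. It thus has a unique maximizer $\beta=B(x)$, which satisfies the Lagrange equations

$$x_{ij}\,h(\beta_{ij})+\frac{w_{ij}}{\beta_{ij}}=\lambda_i,\qquad h(t)=\frac{\beta_0}{1+\beta_0t}.\tag{6}$$

Subtract the equations for $\beta'=B(x')$, multiply by $\beta_{ij}-\beta'_{ij}$, and sum over $i,j$. The multipliers cancel because all rows sum to one. Since $h$ is decreasing, $0<h\le\beta_0$, and $\beta_{ij}\beta'_{ij}\le1$, we obtain

$$\Big(\min_{i,j}w_{ij}\Big)\|\beta-\beta'\|^2\le\beta_0\|x-x'\|\,\|\beta-\beta'\|.$$

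So $B$ is Lipschitz.

Multiplying Eq. (6) by $\beta_{ij}$ and summing over $j$ gives $\lambda_i\le\sum_l(x_{il}+w_{il})$. Together with Eq. (4), this yields

$$B(x)_{ij}\ge\frac{w_{ij}}{\sum_l(x_{il}+w_{il})},\qquad T(x,\beta)^d_{ij}\ge\frac{\beta_0\beta_{ij}}{\beta_0+\sum_lx^d_{il}}.\tag{7}$$

We may therefore define $C_\beta$, and then $C_\theta$, by a small positive lower bound on the entries. The maps $T$ and $u$ are smooth on the resulting compact convex sets, hence Lipschitz. The last assertion follows from Eq. (2) and the bound on the Hessian of $\Lambda_k$. ■

When $1/M\le\hat\gamma_{ij}\le1$, as in [1], the bounds (7) imply the box constraints of [1, Eq. (34)]. Imposing those constraints does not change any maximizer considered here.

**Lemma 2** *Let $0\le r<1$, $x_0=0$, and $x_k=rx_{k-1}+v_k$. Then $x_k$ converges if and only if $v_k$ does, in which case $\lim x_k=(1-r)^{-1}\lim v_k$.*

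*Proof:* In one direction use $v_k=x_k-rx_{k-1}$. In the other, apply dominated convergence to $x_k=\sum_{t=0}^{k-1}r^tv_{k-t}$. ■

We can now state the corrected form of the convergence theorem.

**Theorem 1** *For any sequence of observations:*

*(a) Convergence of any one of $\hat\beta(k)$, $\bar g(k)$, and $g(\hat\beta(k-1);k)$ implies convergence of the other two.*

*(b) If $\hat\beta(k)$ converges, the same equivalence holds for $\hat\theta(k)$, $\bar c(k)$, and $c(\hat\theta(k-1);k)$.*

*Proof:* By Lemma 2, each statistic converges exactly when its increment does. By Lemma 1, convergence of the statistics gives convergence of the estimates.

It remains to recover the statistics from the estimates. By (P2), each row of each statistic vanishes in the column $o=o(i)$. Comparing columns $j$ and $o$ in Eq. (6), and in the formula for $T$, gives at every tick

$$\bar g_{ij}=\frac1{h(\hat\beta_{ij})}\left(\frac{w_{io}}{\hat\beta_{io}}-\frac{w_{ij}}{\hat\beta_{ij}}\right),\qquad \bar c^d_{ij}=\beta_0\left(\hat\beta_{io}\frac{\hat\theta^d_{ij}}{\hat\theta^d_{io}}-\hat\beta_{ij}\right).\tag{8}$$

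These expressions are continuous on the compact sets $C_\beta$ and $C_\beta\times C_\theta$, which contain all of the estimates. ■

The criterion places a severe restriction on the data.

**Theorem 2** *If $\hat\beta(k)$ and $\hat\theta(k)$ both converge, then all sufficiently late ticks have the same type.*

*Proof:* By (P1), for a sensor $i$ and any $\beta$,

$$\sum_jg_{ij}(\beta;k)=\mathbf 1\{\text{tick }k\text{ is a suspect and }i\in y_k\}.$$

Likewise, for any row $i$ and any $\theta$,

$$\sum_jc^d_{ij}(\theta;k)=\mathbf 1\{\text{tick }k\text{ is a probe, }d_k=d,\text{ and }i\in\{s_k\}\cup y_k\}.$$

By Theorem 1 these finitely many indicators converge, so they are eventually constant. Together they determine the type of tick $k$. ■

The first identity needs only Theorem 1(a). Thus $\hat\beta(k)$ also fails to converge when the random paths of Proposition 1 are presented as suspects after a finite training phase.

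Theorem 2 also applies to the Exp3 probe scheduler of [1, Sec. VI], which selects each endpoint pair with conditional probability bounded away from zero. Suppose there are at least two pairs and probing never stops. Then every pair is probed infinitely often with probability one, and the estimates do not both converge.

### C. Fixed Points of Exact EM

One step of exact EM on the first $k$ observations, started from $\beta$ or $\theta$, maximizes the corresponding Q-function of [1, Eqs. (42), (43)]. The maximizers are

$$\beta_Q(k;\beta)=B\Big(\sum_{t=1}^kb^{k-t}g(\beta;t)\Big),\qquad \theta_Q(k;\theta)=T\Big(\sum_{t=1}^ka^{k-t}c(\theta;t),\ \hat\beta(k)\Big).$$

The next result contains Theorem 2 of [1] whenever the limits named there exist. Its inequalities require no convergence.

**Theorem 3** *There is a constant $L$, independent of the observations, such that for all $k$, $\beta\in C_\beta$, and $\theta\in C_\theta$,*

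$$\begin{aligned}\|\beta_Q(k;\beta)-\hat\beta(k)\|&\le L\sum_{t=1}^kb^{k-t}\|\hat\beta(t-1)-\beta\|,\\ \|\theta_Q(k;\theta)-\hat\theta(k)\|&\le L\sum_{t=1}^ka^{k-t}\|\hat\theta(t-1)-\theta\|.\end{aligned}\tag{9}$$

*If $\hat\beta(k)\to\hat\beta(\infty)$, then $\beta_Q(k;\hat\beta(\infty))\to\hat\beta(\infty)$. If $\hat\theta(k)\to\hat\theta(\infty)$, then $\theta_Q(k;\hat\theta(\infty))\to\hat\theta(\infty)$.*

*Proof:* Unrolling Eq. (3) gives $\hat\beta(k)=B\big(\sum_tb^{k-t}g(\hat\beta(t-1);t)\big)$. The Lipschitz bounds for $B$ and $g$ now give the first inequality. Those for $T$ and $c$ give the second. When $\beta$ or $\theta$ is the limit of the estimates, the corresponding right side tends to zero by Lemma 2. ■

## V. Convergence Under Repeated Observations

We turn to the converse of Theorem 2. We use the Łojasiewicz gradient inequality [7], [8] in the following form. If $V$ is real analytic near a point $p$ of a Euclidean space, there are $\epsilon>0$, $C>0$, and $\mu\in(0,1)$ such that

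$$|V(p')-V(p)|^{1-\mu}\le C\|\nabla V(p')\|\qquad\text{whenever }\|p'-p\|<\epsilon.\tag{10}$$

The following consequence is standard [8]–[10]. Its proof is included for completeness.

**Lemma 3** *Let $V$ be real analytic on an open set, and let $\{p_k\}$ lie in a compact subset. Suppose there are $\kappa,K'>0$ and $\delta_k>0$ such that, for all large $k$,*

$$\|p_k-p_{k-1}\|\le\delta_k,\qquad V(p_k)-V(p_{k-1})\ge\kappa\delta_k^2,\qquad \|\nabla V(p_{k-1})\|\le K'\delta_k.$$

*Then $p_k$ converges.*

*Proof:* Discard finitely many terms and let $p$ be a cluster point. The numbers $\sigma_k=V(p)-V(p_k)$ are positive and decrease to zero. If $p_{k-1}$ is in the ball of Eq. (10), concavity of $t^\mu$ gives

$$\sigma_{k-1}^\mu-\sigma_k^\mu\ge\mu\,\frac{\sigma_{k-1}-\sigma_k}{\sigma_{k-1}^{1-\mu}}\ge\nu\delta_k,\qquad \nu=\frac{\mu\kappa}{CK'}.$$

Choose $n$ with $\|p_n-p\|+\sigma_n^\mu/\nu<\epsilon$. If $p_n,\dots,p_{N-1}$ lie in the ball, telescoping gives $\sum_{k=n+1}^N\delta_k\le\sigma_n^\mu/\nu$, so $p_N$ lies there too. By induction this bound holds for all $N$, and $\{p_k\}$ is Cauchy. ■

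**Theorem 4** *Suppose all sufficiently late ticks are idle, or all have the same type and the same path weights $\pi_k$. Then $\hat\beta(k)$ and $\hat\theta(k)$ converge.*

*Proof:* In the idle case both increments eventually vanish, and Theorem 1 applies. Otherwise $\Lambda_k=\Lambda$ for large $k$, and we treat two cases together.

- For a repeated suspect, put $\xi_k=\hat\beta(k)$, $x_k=\bar g(k)$, $r=b$, and $v_k=v=w$.
- For a repeated probe, put $\xi_k=\hat\theta(k)$, $x_k=\bar c(k)$, $r=a$, $(v_k)^d_{ij}=\beta_0\hat\beta_{ij}(k)$, and $v^d_{ij}=\beta_0B(0)_{ij}$.

In each case the other increment eventually vanishes, so by Theorem 1 it suffices to show that $\xi_k$ converges.

Let $q=(1+b)/2$. In the probe case $\bar g(k)=O(q^k)$, so Lemma 1 gives $v_k-v=O(q^k)$. In both cases, therefore,

$$e_k:=v_k-rv_{k-1}-(1-r)v=O(q^k).$$

Define

$$\Phi_k(\xi)=\langle x_k,u(\xi)\rangle+\langle v_k,\log\xi\rangle,\qquad U(\xi)=\Lambda(u(\xi))+(1-r)\langle v,\log\xi\rangle.$$

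The estimate $\xi_k$ maximizes $\Phi_k$. For large $k$, Eq. (3) gives the identity

$$U(\xi)+\langle e_k,\log\xi\rangle-\Phi_k(\xi)=\big[\Lambda(u(\xi))-\langle\nabla\Lambda(u(\xi_{k-1})),u(\xi)\rangle\big]-r\Phi_{k-1}(\xi).\tag{11}$$

The bracket is minimized at $\xi_{k-1}$ because $\Lambda$ is convex. The last term is also minimized there, because $\xi_{k-1}$ maximizes $\Phi_{k-1}$. Hence the left side is minimized at $\xi_{k-1}$.

Take derivatives within the affine space of arrays with unit row sums, and write $D_k=\|\xi_k-\xi_{k-1}\|$. The entries of $x_k$ are nonnegative and bounded, and those of $v_k$ are bounded above and away from zero. So on $C_\beta$ or $C_\theta$, the Hessians of $\Phi_k$ lie between $-KI$ and $-2mI$ for some constants $K,m>0$. Since $\nabla\Phi_k(\xi_k)=0$,

$$\Phi_k(\xi_k)-\Phi_k(\xi_{k-1})\ge mD_k^2,\qquad \|\nabla\Phi_k(\xi_{k-1})\|\le KD_k.$$

The left side of Eq. (11) is at least as large at $\xi_k$ as at $\xi_{k-1}$, and its gradient vanishes at $\xi_{k-1}$. The logarithm has bounded derivative on our compact set. After enlarging $K$, we conclude that

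$$U(\xi_k)-U(\xi_{k-1})\ge mD_k^2-Kq^kD_k,\qquad \|\nabla U(\xi_{k-1})\|\le K(D_k+q^k).\tag{12}$$

An auxiliary variable absorbs the terms in $q^k$. Set

$$V(\xi,\tau)=U(\xi)-A\tau^2,\qquad p_k=(\xi_k,q^k),\qquad \delta_k=D_k+q^{k-1},$$

where $A(1-q^2)=m/2+K^2/(2m)$. Then $\|p_k-p_{k-1}\|\le\delta_k$. Using $Kq^kD_k\le\frac m2D_k^2+\frac{K^2}{2m}q^{2k-2}$ in Eq. (12) gives

$$V(p_k)-V(p_{k-1})\ge\frac m2\big(D_k^2+q^{2k-2}\big)\ge\frac m4\delta_k^2,\qquad \|\nabla V(p_{k-1})\|\le(K+2A)\delta_k.$$

The function $V$ is analytic wherever $\xi$ is positive, and the $p_k$ lie in a compact subset of that region. Lemma 3 shows that $\xi_k$ converges. ■

Theorems 2 and 4 together give a criterion that refers only to the data.

**Corollary 1** *Suppose the path weights $\pi_k$ are determined by the type of tick $k$, as they are for uniform ordering distributions and a fixed endpoint prior. Then $\hat\beta(k)$ and $\hat\theta(k)$ both converge if and only if the type is eventually constant.*

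## VI. Summary and Future Work

The unconditional convergence theorem of [1] is false. For the exact recursions with fixed forgetting factors, Theorem 1 gives a necessary and sufficient replacement. Corollary 1 expresses it in terms of the observations when their type determines the path weights. The fixed point theorem of [1] holds whenever the limits it refers to exist. None of this contradicts the tracking experiments of [1], since an estimator that continues to respond to new data need not settle at a point.

Two questions are left open. One is whether the estimates converge in distribution for stationary observations with uncertain orderings. The other is how far the results extend to the permutation clustering approximation, whose increments need not satisfy the row sum and gradient identities used here.
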